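# Continuous-Time Wiener System Identification Without Invertibility: The Role of the Relative Degree

Claude

*Autonomous unpublished manuscript*

Abstract— **We study a continuous-time Wiener system whose characteristic is continuous and otherwise arbitrary. The linear part is stable and finite dimensional, and the input is white Gaussian. Nondifferentiable Gaussian noise with a positive rational spectral density enters before the nonlinearity. Input and output are recorded without error on $[0,T]$. We show that the relative degree of the linear part decides what can be identified. If it equals one, the characteristic is recovered up to a distortion of its argument of order $T^{-1/2}$ on bounded intervals. If, in addition, the characteristic is constant on no interval, an arbitrarily short record determines the hidden inner signal exactly, up to origin and scale. The minimax error over Lipschitz characteristics is of order $T^{-1/2}$ for relative degree one, and of order $(\log T)^{-1/2}$ for every higher relative degree. In the first case, the rate $T^{-1/2}$ is also attained, in probability, from polynomially many noisy samples.**

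Keywords— **System identification, Wiener system, noninvertible nonlinearity, minimax rate, relative degree.**

## I. Introduction

In a Wiener system, the output of a linear dynamic part is disturbed by noise and then passed through a memoryless characteristic $m$. Greblicki estimated $m^{-1}$ by regressing the input on the output, in discrete time [1] and in continuous time [2]. In [2], $m$ is invertible and Lipschitz, the impulse response satisfies $k(0)=0$, and the rate is $T^{-1/3}$ under additional smoothness. Without invertibility, the method recovers only the invertible part of $m$, see [3], [4]. The nonparametric methods of [5], [6] need no invertibility, but they place the noise at the output. Inner noise has been treated for polynomial and other parametric characteristics [7], [8]. For a general characteristic, regression of the output on the input leads to Gaussian deconvolution, for which rates are logarithmic [9].

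We ask whether a continuous record overcomes this barrier. For the noise model of Section II, the answer depends on exactly the condition singled out in [2].

- If $k(0)\ne0$, the input reveals in which direction the inner signal has moved whenever the output reaches a new level. This undoes every fold of a continuous characteristic, even if there are infinitely many. We obtain exact recovery of the inner signal, up to an affine map, when $m$ has no flat part. We also obtain $T^{-1/2}$ bounds for both subsystems, with constants independent of $m$ (Theorems 1–3).
- If $k(0)=0$, the minimax error over Lipschitz characteristics is of order $(\log T)^{-1/2}$. A characteristic without flat parts can even make the output almost independent of the input (Theorems 4 and 5).

Theorem 6 shows that the fast rate for Lipschitz characteristics survives sufficiently fast sampling and measurement errors.

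Several related ideas should be credited. That quadratic variation can reveal a hidden state is known in filtering, for known smooth observation functions [10]. Recovering a function from its values along a hidden path is the subject of scenery reconstruction [11]–[13], where there is no observed input. Latent diffusions are shown to be identifiable through an unknown invertible map in [14], and a numerical method for noninvertible maps is given in [15]. Once the folds are undone, our estimates rest on two familiar devices, Bussgang's identity [16] and Gaussianization by quantiles [17]. To our knowledge, the unfolding algorithm, the lower bound for continuous records, and the resulting dichotomy are new.

## II. Identification Problem

The input is unit white Gaussian noise. To record it means to record its integral $B$, a standard Brownian motion. With $B_1$ an independent standard Brownian motion, put

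$$W(t)=\int_{-\infty}^t k(t-u)\,dB(u),\qquad Z(t)=\int_{-\infty}^t l(t-u)\,dB_1(u),$$

$$V(t)=W(t)+Z(t),\qquad Y(t)=m(V(t)).$$

The impulse responses $k\not\equiv0$ and $l$ have stable, strictly proper, rational transfer functions. They are unknown, and so are their orders. The characteristic $m$ is an unknown continuous function. We observe $\{B(t),Y(t);\ 0\le t\le T\}$.

In [2] the noise $Z$ is white. White noise has no pointwise values to which $m$ could be applied, so we use colored noise and require that

$$l(0)\ne0. \tag{1}$$

Thus $Z$ is not differentiable. Theorems 4 and 5 also require that

$$\text{the spectral density of } Z \text{ has no real zero.} \tag{2}$$

An Ornstein–Uhlenbeck process with any correlation time satisfies both conditions.

The scale and sign of $V$ can be absorbed into $m$, so we assume $\operatorname{var}V(t)=1$ and $k(0)\ge0$. The linear part has relative degree one exactly when $k(0)>0$. We have

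$$dV=k(0)\,dB+l(0)\,dB_1+\mu(t)\,dt, \tag{3}$$

where $\mu$ is a continuous, adapted, stationary Gaussian process. Put $\sigma^2=k^2(0)+l^2(0)$ and $\rho=k(0)/\sigma$.

We estimate $m$ on a fixed interval $[-v_0,v_0]$, $v_0\ge1$, and the step response $K(t)=\int_0^tk(u)\,du$ at a fixed $t$. Positive constants $C,c$ may depend on $k,l,v_0,t$, but never on $m$ or $T$. We write $\Phi$ for the standard normal distribution function and $|A|$ for the Lebesgue measure of a set $A$. The analysis uses

$$F_T(x)=\frac1T|\{u\in[0,T]:V(u)\le x\}|,\qquad \Delta_T=\sup_x|F_T(x)-\Phi(x)|,$$

$$q_T(v)=\min\{x:F_T(x)\ge\Phi(v)\}.$$

None of these depends on $m$. Almost surely, $F_T$ is continuous.

## III. Identification Algorithms

Throughout Sections III and IV, $k(0)>0$. Define

$$D_n(t)=\sum_{i=n+1}^{2n}2^i\,[B(t)-B(t-4^{-i})]. \tag{4}$$

**Lemma 1:** Fix $s\ge0$ and a real $x$, and let $\tau$ be the first time after $s$ at which $V=x$. Almost surely on $\{s<\tau<\infty\}$,

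$$\operatorname{sign}D_n(\tau)=\operatorname{sign}(x-V(s))\quad\text{for all large } n.$$

*Proof:* If $\mu=0$ in (3), apply Lemma 6 in the Appendix and the Borel–Cantelli lemma. In general, on every finite horizon the law of $(B,V)$ is absolutely continuous with respect to its law for $\mu=0$. To see this, stop $\mu$ at a high level, absorb it into $B_1$ by (1) and Girsanov's theorem, and let the level tend to infinity. ■

Choose a grid $G=\zeta+\varepsilon\mathbb Z$ of output levels, with $\zeta=0$ unless stated otherwise. Let $\tau_0$ be the first time $t\ge0$ at which $Y(t)\in G$, and let

$$\tau_{j+1}=\inf\{t>\tau_j:|Y(t)-Y(\tau_j)|=\varepsilon\}.$$

Our basic statistic is the counter

$$N(t)=\sum_{j\ge1,\ \tau_j\le t}d_j,\qquad d_j=\lim_{n\to\infty}\operatorname{sign}D_n(\tau_j). \tag{5}$$

To see what it counts, call two points of the closed set $m^{-1}(G)$ equivalent if $m$ takes only one grid value on the closed interval joining them. The equivalence classes, called *blocks*, are closed. By uniform continuity, a bounded interval meets only finitely many of them.

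Number the blocks $\Gamma_i$ from left to right, so that $V(\tau_0)\in\Gamma_0$. Let $y_i$ be the value of $m$ on $\Gamma_i$, and put

$$J_i=(\max\Gamma_{i-1},\ \min\Gamma_{i+1}),$$

with an infinite endpoint if a neighbor is missing. By the intermediate value theorem,

$$|y_{i+1}-y_i|=\varepsilon,\qquad |m-y_i|<\varepsilon\ \text{ on } J_i. \tag{6}$$

**Lemma 2:** Almost surely on $\{\tau_0<\infty\}$, the limits in (5) exist, $Y(\tau_j)=y_{N(\tau_j)}$ for all finite $\tau_j$, and

$$V(t)\in J_{N(t)}\quad\text{for all } t\ge0.$$

*Proof:* Before $\tau_0$, the process $V$ stays in a gap of $m^{-1}(G)$ adjacent to $\Gamma_0$, hence in $J_0$. Suppose $V(\tau_j)\in\Gamma_i$. By (6), $\tau_{j+1}$ is the exit time from $J_i$, and the exit point belongs to $\Gamma_{i+1}$ or $\Gamma_{i-1}$. Lemma 1 holds simultaneously for all rational $s$ and all the countably many endpoints of the intervals $J_i$. Taking $s\in(\tau_j,\tau_{j+1})$ shows that $d_{j+1}=1$ in the first case and $d_{j+1}=-1$ in the second. The lemma follows by induction. ■

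Let $i(v)$ be the smallest integer $i$ with $|\{t\in[0,T]:N(t)\le i\}|\ge T\Phi(v)$. The estimate of the characteristic is

$$\hat m_T(v)=Y(\tau_j),\quad\text{where } j \text{ is the first index with } N(\tau_j)=i(v). \tag{7}$$

If $\tau_0>T$, we put $\hat m_T\equiv Y(0)$.

Next, let $\Theta_\varepsilon(t,u)$ be the sign of $N(t)-N(u)$ if $|N(t)-N(u)|\ge2$, and zero otherwise. Let $\Theta$ be its limit along $\varepsilon=1/2,1/4,\dots$.

**Lemma 3:** Almost surely, for all $t,u\in[0,T]$, the limit $\Theta(t,u)$ exists. It equals $\operatorname{sign}(V(t)-V(u))$ if $m$ is not constant between $V(u)$ and $V(t)$, and zero otherwise.

*Proof:* If $N(u)=i$ and $N(t)\ge i+2$, then by Lemma 2 the block $\Gamma_{i+1}$ lies to the right of $V(u)$ and to the left of $V(t)$. By (6), $m(V(u))\neq y_{i+1}$, so $m$ is not constant between these points. Conversely, let $V(u)<V(t)$, with $m$ not constant between them. For small $\varepsilon$, the interval $[V(u),V(t)]$ meets three blocks, with indices $i<i'<i''$. Then $N(u)\le i$ and $N(t)\ge i''$. ■

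We define the rank process and the estimate of the step response by

$$R(\lambda)=\frac1T\int_0^T\Theta(\lambda,u)\,du,\qquad \hat K_T(t)=\frac1{T-t}\int_t^T[B(\lambda)-B(\lambda-t)]R(\lambda)\,d\lambda. \tag{8}$$

Neither (7) nor (8) uses any knowledge of $m$, $k$, or $l$.

## IV. Convergence of the Algorithms

### A. Recovery of the Inner Signal

**Theorem 1:** Let (1) hold and let $k(0)>0$. Let $m$ be continuous and constant on no interval. For every $T>0$, the path

$$(V(t)-V(0))/\sigma,\qquad 0\le t\le T,$$

is almost surely equal to a functional of the record which does not depend on $m$, $k$, or $l$. Consequently, the record determines $x\mapsto m(V(0)+\sigma x)$ exactly on the range of this path.

*Proof:* By Lemma 3, $R(t)=H(V(t))$ with $H=2F_T-1$. Brownian local time is continuous in space and positive almost everywhere on the range of the path [18]. By the absolute continuity used in Lemma 1, $H$ is therefore continuously differentiable, and $H'>0$ almost everywhere on $V([0,T])$. In particular, $H$ is strictly increasing there.

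Along dyadic partitions, $V$ has quadratic variation $\sigma^2t$. By the mean value theorem, applied pathwise, $R$ has quadratic variation $\sigma^2\int_0^tH'(V(u))^2du$. The record thus gives the pairs $(R(t),\sigma H'(V(t)))$. These form the graph of $\gamma=\sigma H'\circ H^{-1}$. A change of variables yields

$$\int_{R(0)}^{R(t)}\frac{dr}{\gamma(r)}=\frac{V(t)-V(0)}{\sigma}.$$

Pairing this path with $Y$ proves the last assertion. ■

### B. Dynamic Subsystem Identification

**Theorem 2:** Let (1) hold and let $k(0)>0$. For every nonconstant continuous $m$ there is $\alpha_m>0$ such that, for $t>0$ and $T\ge t+1$,

$$E(\hat K_T(t)-\alpha_mK(t))^2\le C/T.$$

If $m$ is constant on no interval, then $\alpha_m=\pi^{-1/2}$.

*Proof:* Let $v^-\le v^+$ be the endpoints, possibly infinite, of the largest interval containing $v$ on which $m$ is constant. Put $g(v)=\Phi(v^-)+\Phi(v^+)-1$. By Lemma 3, $R(\lambda)=F_T(v^-)+F_T(v^+)-1$ at $v=V(\lambda)$. Hence $|R(\lambda)-g(V(\lambda))|\le2\Delta_T$.

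The function $g$ is bounded, nondecreasing, and nonconstant, so $\alpha_m=E\{V(0)g(V(0))\}$ is positive. If $m$ is constant on no interval, then $g=2\Phi-1$ and $\alpha_m=\pi^{-1/2}$.

Since $E\{B(\lambda)-B(\lambda-t)\mid V(\lambda)\}=K(t)V(\lambda)$, the average (8) with $g(V)$ in place of $R$ has mean $\alpha_mK(t)$. By Lemma 4, its variance is at most $C/T$. The replacement changes (8) by at most $2\Delta_TA_T$, where $A_T$ is the average of $|B(\lambda)-B(\lambda-t)|$. Using $\Delta_T\le1$ and Lemma 4 again,

$$E\{\Delta_T^2A_T^2\}\le2(EA_T)^2E\Delta_T^2+2\operatorname{var}A_T\le C/T.\qquad ■$$

### C. Nonlinear Subsystem Identification

**Theorem 3:** Let (1) hold and let $k(0)>0$. For every continuous $m$, every $\varepsilon>0$, and $T\ge1$,

$$\sup_{v}|\hat m_T(v)-m(q_T(v))|\le\varepsilon\quad\text{almost surely}, \tag{9}$$

$$E\sup_{|v|\le v_0}|q_T(v)-v|^2\le C/T. \tag{10}$$

In particular, with $\varepsilon=T^{-1/2}$, the estimate converges to $m$ uniformly on $[-v_0,v_0]$ in probability. If $m$ has Lipschitz constant $c_m$, then

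$$E\sup_{|v|\le v_0}|\hat m_T(v)-m(v)|^2\le C(1+c_m^2)/T.$$

*Proof:* If $\tau_0>T$, then $|Y(t)-Y(0)|<\varepsilon$ on $[0,T]$, and (9) holds because $q_T(v)\in V([0,T])$. Otherwise, let $i=i(v)$ and $J_i=(x_1,x_2)$. By Lemma 2, $N(t)\le i$ implies $V(t)<x_2$, and $N(t)\ge i$ implies $V(t)>x_1$. Thus $F_T(x_1)<\Phi(v)\le F_T(x_2)$, and so $q_T(v)\in[x_1,x_2]$. Since $\hat m_T(v)=y_i$, (9) follows from (6).

To prove (10), note that $|\Phi(q_T(v))-\Phi(v)|\le\Delta_T$. Put $c_0=\Phi'(v_0+1)$. If $\Delta_T<c_0$, then $|q_T(v)-v|\le\Delta_T/c_0$ for $|v|\le v_0$.

In all cases, Chebyshev's inequality for $F_T$ gives $q_T^2(v)\le M_T/\Phi(-v_0)$ for $|v|\le v_0$, where $M_T=T^{-1}\int_0^TV^2dt$. Since $M_T\le2+2(M_T-1)^2$, the event $\{\Delta_T\ge c_0\}$ contributes at most $C[P\{\Delta_T\ge c_0\}+\operatorname{var}M_T]$ to (10). Lemma 4 completes the proof. ■

## V. Optimal Rates and Sampled Observations

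### A. The Minimax Error

Let $\mathcal L$ consist of all $m$ with Lipschitz constant at most one and $|m(0)|\le1$. For fixed $k$ and $l$, define

$$\mathcal R_T=\inf_{\tilde m}\sup_{m\in\mathcal L}E\|\tilde m-m\|_{L^2[-v_0,v_0]}.$$

The infimum is over all estimates based on the record, including those which use $k$ and $l$.

**Theorem 4:** Let (1) and (2) hold. For large $T$,

$$cT^{-1/2}\le\mathcal R_T\le CT^{-1/2}\qquad\text{if } k(0)>0,$$

$$c(\log T)^{-1/2}\le\mathcal R_T\le C(\log T)^{-1/2}\qquad\text{if } k(0)=0.$$

*Proof:* By Lemma 5, we can write $Z=Z_0+Z_1$, where $Z_0$ is an Ornstein–Uhlenbeck process with some rate $\theta$, and $Z_1$ is differentiable. In both lower bounds we reveal $Z_1$ and the entire input to the observer. Then $w=W+Z_1$ is known, and $V=w+Z_0$.

*The case $k(0)>0$.* The upper bound is Theorem 3. For the lower bound, compare $m(v)=v$ with $m(v)=v+T^{-1/2}$. The observer has to distinguish $Z_0$ from $Z_0+T^{-1/2}$. By Girsanov's theorem, the Kullback–Leibler divergence equals $(\theta+\theta^2T/2)/(l^2(0)T)$, which is bounded. Le Cam's two-point bound gives the assertion.

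*The case $k(0)=0$, lower bound.* Consider the triangular waves

$$m_{a,\varphi}(v)=\operatorname{dist}(v-\varphi,\,2a\mathbb Z),\qquad 0<a\le1. \tag{11}$$

They belong to $\mathcal L$. Since $m_{a,\varphi+a}=a-m_{a,\varphi}$, the waves with phases $\varphi$ and $\varphi+a$ are at distance at least $ca$.

The spectral density of $w$ is now rational and $O(\omega^{-4})$. Hence $w'$ is a continuous stationary Gaussian process, and $\sup_{[0,T+1]}|w'|\le C\sqrt{\log T}$ with probability tending to one. On this event apply Lemma 7, after rounding $T$ up and rescaling space by $|l(0)|$. Take $a=c_1/\sqrt{\log T}$ with $c_1$ small enough. The total variation distance between the laws of the data for phases $\varphi$ and $\varphi+a$, averaged over $\varphi$, then tends to zero. For some $\varphi$ it is below $1/2$, and the two-point bound gives $\mathcal R_T\ge ca$.

*The case $k(0)=0$, upper bound.* This is ordinary Hermite deconvolution. Choose $t$ with $\varrho=K(t)/\sqrt t\ne0$, and put $\xi(\lambda)=[B(\lambda)-B(\lambda-t)]/\sqrt t$. Expand $m=\sum m_jh_j$ in orthonormal Hermite polynomials. Then $E\{Y(\lambda)h_j(\xi(\lambda))\}=\varrho^jm_j$.

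By Lemma 4 and the hypercontractive bound $(Eh_j^4(\xi))^{1/2}\le3^j$, a time average estimates $m_j$ without bias and with variance at most $C(3/\varrho^2)^j/T$. Moreover, $\sum jm_j^2=E\{m'(V(0))^2\}\le1$. Truncating at degree $d$ gives a mean square error, in the Gaussian-weighted norm, of at most $1/d+C(3/\varrho^2)^d/T$. Take $d=\lfloor c\log T\rfloor$ with $c$ small. ■

The logarithmic rate is caused by the folds. If $m$ is strictly increasing, the empirical $\Phi(v)$-quantile of the output equals $m(q_T(v))$, and the proof of (10) does not use the value of $k(0)$.

For $k(0)=0$, folds can hide the dynamic subsystem as well.

**Theorem 5:** Let (1) and (2) hold, let $k(0)=0$, and fix $T$. Take $m=m_{a,0}$. There are probability laws $Q_a$ on output paths, depending only on $a$, $T$, and $l(0)$, such that

$$\|\operatorname{Law}(B,Y)-\operatorname{Law}(B)\otimes Q_a\|_{TV}\to0\quad\text{as } a\to0.$$

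*Proof:* Condition on the entire input and on $Z_1$. The function $w$ is then fixed and Lipschitz on $[0,T]$. Apply Lemma 8, after rescaling by $|l(0)|$, and use dominated convergence. ■

The small amplitude of $m_{a,0}$ plays no role here, since multiplying the output by $1/a$ changes no information. The waves have no flat parts. Therefore, when $k(0)=0$, no algorithm can achieve the conclusion of Theorem 1 or the uniform bound of Theorem 2.

### B. Sampled and Noisy Observations

Suppose that we have only continuous functions $\tilde B,\tilde Y$ with

$$\sup_{[0,T]}|\tilde B-B|\le\eta,\qquad\sup_{[0,T]}|\tilde Y-Y|\le\eta. \tag{12}$$

The errors are otherwise arbitrary. Apply (4), (5), and (7) to these data, with a fixed $n$ in place of the limit in (5). Take $\varepsilon=T^{-1/2}$, and draw $\zeta$ uniformly from $[0,\varepsilon)$, independently of the system. A tilde marks the resulting quantities.

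**Theorem 6:** Let (1) hold, let $k(0)>0$, and let $m\in\mathcal L$. Let $n\ge80\rho^{-2}\log T$ and $\eta=2^{-8n}$. Outside an event of probability at most $C/T$, (12) implies

$$\sup_v|\tilde m_T(v)-m(q_T(v))|\le2T^{-1/2}.$$

*Proof:* We may assume that $T$ is large. Put $h=T^{-2}$ and $\delta=2^{-7n}$, so that $4^{-n},\delta\le h$. Let the system run until $T+2$, with the errors held constant after $T$. Below, $s$ ranges over $h\mathbb Z\cap[0,T+2]$. Outside an event of probability $O(1/T)$, the following hold on $[0,T+2]$.

(i) We have $|V|\le T$ and $|\mu|\le T$. The process $V$ varies by less than $\varepsilon/4$ on every interval of length $4h$, and $B$ varies by less than $\delta^{1/3}$ on every interval of length $\delta$.

(ii) Let $x\in[-T,T]$ be an endpoint of some $J_i$. If the first time $\tau$ after $s$ at which $V=x$ belongs to $[s+h,s+2h]$, then $\operatorname{sign}(x-V(s))D_n(\tau)>\rho n/2$.

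(iii) We have $\operatorname{dist}(Y(0),G)>\eta$. If $y\in G$ and $|y-Y(s)|>\eta$, then $|p_s(y+\eta)-p_s(y-\eta)|\le\delta$. Here $p_s(y)$ is the first time after $s$ at which $Y=y$, truncated at $T+2$.

Statement (i) follows from (3) and Gaussian tail bounds.

For (ii), consecutive blocks are at least $\varepsilon$ apart, so there are $O(T^{9/2})$ pairs $(s,x)$. On $[s,s+2h]$, remove the drift $\mu I_{\{|\mu|\le T\}}$ by Girsanov's theorem. The density of the original measure with respect to the new one has second moment at most $\exp(2hT^2/l^2(0))\le C$. By the Cauchy–Schwarz inequality and Lemma 6, the probability that (i) holds and (ii) fails for a given pair is at most $Ce^{-\rho^2n/12}\le CT^{-6}$.

For (iii), condition on $Y$. The first requirement fails with probability at most $2\eta/\varepsilon$. The function $p_s$ is monotone on each side of $Y(s)$, so

$$\int_{|y-Y(s)|>\eta}|p_s(y+\eta)-p_s(y-\eta)|\,dy\le4\eta(T+2).$$

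Average over $\zeta$, apply Markov's inequality, and sum over $s$. The failure probability is $O(T^2\eta/(h\varepsilon\delta))=O(T^{9/2}2^{-n})$.

Assume now (i)–(iii) and (12). We claim that

$$|\tilde\tau_j-\tau_j|\le\delta\ \text{ and }\ \tilde Y(\tilde\tau_j)=Y(\tau_j)\quad\text{whenever }\min(\tau_j,\tilde\tau_j)\le T+1.$$

Suppose this holds for $j$, and choose $s\in[\tau_j+\delta,\tau_j+\delta+h]$. By (i), $\tau_{j+1}$ and $\tilde\tau_{j+1}$ are the first passages after $s$ to one of the levels $Y(\tau_j)\pm\varepsilon$. For either level $y$, the truncated passage times of both $Y$ and $\tilde Y$ lie between $p_s(y-\eta)$ and $p_s(y+\eta)$. Hence they differ by at most $\delta$. If $\min(\tau_{j+1},\tilde\tau_{j+1})\le T+1$, then by (i) the truncated passage times of $Y$ to the two levels are more than $4h$ apart. Both signals therefore reach the same level first, which proves the claim for $j+1$. For $j=0$, use the same argument with $s=0$ and the two grid levels adjacent to $Y(0)$.

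Since $\tau_j-\tau_{j-1}>4h$, each of these $\tau_j$, $j\ge1$, occurs in (ii) for some $s\in(\tau_{j-1},\tau_j)$. Moreover,

$$|\tilde D_n(\tilde\tau_j)-D_n(\tau_j)|\le4^{n+1}(\eta+\delta^{1/3})<1\le\rho n/2.$$

Thus every direction is determined correctly. For each $t\le T$ there is $t'$ with $|t'-t|\le\delta$ and $\tilde N(t)=N(t')$. By (i) and Lemma 2, $V(t)$ is within $\varepsilon/4$ of $J_{\tilde N(t)}$. The proof of (9), applied to these enlarged intervals, bounds the error by $5\varepsilon/4$. If $\tilde\tau_0>T$, the error is at most $\varepsilon+\eta$. ■

For example, sample $B$ and $Y$ with period $\Delta$, with i.i.d. centered sub-Gaussian errors of fixed size. Average consecutive groups of $\Delta^{-1/2}$ samples and interpolate linearly. With probability $1-O(1/T)$, the uniform error is $O(\Delta^{1/4}\sqrt{\log(T/\Delta)})$. Hence (12) holds for $n=\lceil80\rho^{-2}\log T\rceil$ and $\Delta=2^{-40n}$. Given a lower bound on $\rho$, we obtain the rate $T^{-1/2}$ in probability, uniformly over $\mathcal L$, from polynomially many samples.

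Fast sampling is also necessary. If the output is sampled with period $\Delta\le1$, replace $w$ in the proof of Theorem 4 by its piecewise linear interpolant. The samples do not change, and the slope is at most $C\sqrt{\log(T/\Delta)/\Delta}$ with probability tending to one. Under (1) and (2), Lemma 7 then bounds the minimax error from below by $c\sqrt{\Delta/\log(T/\Delta)}$, whatever the value of $k(0)$.

## VI. Final Remarks

Lemmas 1–3 and Theorem 1 use only (3), with $k(0)>0$, $l(0)\ne0$, and a continuous adapted $\mu$. They remain true if $B$ also has a continuous adapted drift. Exact recovery therefore needs neither stationarity nor Gaussian signals, provided that the input and the noise have these Brownian components. In particular, it holds for unstable linear parts and under such feedback.

We have not treated discontinuous characteristics or differentiable noise. The number of samples in Section V-B is $T^{O(1/\rho^2)}$, with an exponent far too large for practical use. It shows that the cost of a given accuracy is polynomial, whereas for $k(0)=0$ the record must be exponentially long. The best sampling exponent remains open.

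## Appendix

### A. The Wiener System

**Lemma 4:** Let (1) hold.

(a) If $f(\lambda)$ is a fixed square integrable function of $(B(\lambda)-B(\lambda-t),V(\lambda))$, its average over an interval of length $T$ has variance at most $CEf^2(0)/T$.

(b) $E\Delta_T^2\le C/T$.

*Proof:* The pair in (a) is a nondegenerate stationary Gaussian process with exponentially decaying covariances. The correlation of any functions of two jointly Gaussian vectors is bounded by their largest canonical correlation [19]. Hence $|\operatorname{cov}[f(0),f(u)]|\le Ce^{-c|u|}Ef^2(0)$, which gives (a).

For (b), let $r$ be the covariance function of $V$, and put $e_T(u)=T^{-1}\int_0^Te^{iuV(t)}dt-e^{-u^2/2}$. Then

$$E|e_T(u)|^2\le\frac2T\int_0^\infty e^{-u^2}\big(e^{u^2|r(t)|}-1\big)\,dt.$$

The Fourier transform of $F_T-\Phi$ has modulus $|e_T(u)/u|$. By Fourier inversion and the Cauchy–Schwarz inequality, $\Delta_T^2\le C\int(1+u^{-2})|e_T(u)|^2du$. Integrate over $u$, using $e^x-1\le xe^x$ in the term with $u^{-2}$. This gives

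$$E\Delta_T^2\le\frac CT\int_0^\infty\frac{|r(t)|}{\sqrt{1-|r(t)|}}\,dt.$$

The integral is finite, because $1-r(t)\sim\sigma^2t/2$ at zero, $|r(t)|<1$ for $t>0$, and $r$ decays exponentially. ■

**Lemma 5:** Let (1) and (2) hold. Then $Z$ has the law of $Z_0+Z_1$, where the summands are independent stationary Gaussian processes. The first is an Ornstein–Uhlenbeck process with some rate $\theta>0$ and diffusion coefficient $|l(0)|$. The second has a rational spectral density which is $O(\omega^{-4})$.

*Proof:* Up to the factor $2\pi$, the spectral density of $Z$ is an even, positive, rational function $f(\omega)=l^2(0)\omega^{-2}+O(\omega^{-4})$. Thus $l^2(0)/f(\omega)-\omega^2$ is bounded, say by $\theta^2$. The function $f(\omega)-l^2(0)/(\theta^2+\omega^2)$ is then nonnegative, rational, and $O(\omega^{-4})$. ■

### B. General Results

Apart from (4) and (11), notation in this part is local.

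**Lemma 6:** Let $(B,\beta)$ be a planar Brownian motion with standard coordinates and correlation $\rho>0$. Let $\tau$ be the first time at which $\beta=x$, where $x\ne0$. Then

$$P\{\tau\ge4^{-n},\ \operatorname{sign}(x)D_n(\tau)\le\rho n/2\}\le e^{-\rho^2n/6}.$$

*Proof:* By symmetry, let $x>0$. Write $B=\rho\beta+\sqrt{1-\rho^2}\,\beta_1$, with $\beta_1$ independent of $\beta$. By Williams' time reversal theorem [18, Ch. VII], $\{x-\beta(\tau-u);\ u\le\tau\}$ is a three-dimensional Bessel process run until its last visit to $x$. Also, $\tau$ is independent of $\beta_1$. On an enlarged probability space, $D_n(\tau)$ therefore coincides on $\{\tau\ge4^{-n}\}$ with

$$D=\sum_{i=n+1}^{2n}2^i\Big[\rho\,\|b(4^{-i})\|+\sqrt{1-\rho^2}\,b_1(4^{-i})\Big],$$

where $b$ and $b_1$ are independent Brownian motions in dimensions three and one.

We have $ED=\rho n\sqrt{8/\pi}>3\rho n/2$. Write each norm as a supremum of scalar products with unit vectors. Then $D$ is a supremum of centered Gaussian variables with variances at most $\sum_{i,j}2^{-|i-j|}\le3n$. Gaussian concentration gives $P\{D\le ED-\rho n\}\le\exp(-\rho^2n^2/(6n))$. ■

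In the next two lemmas, $Z$ is a stationary Ornstein–Uhlenbeck process with rate $\theta$ and unit diffusion coefficient, and $w$ is a deterministic function on $[0,T]$ with Lipschitz constant $\Lambda$.

Both proofs use the following representation. Let $\Xi$ be a Brownian motion with $\Xi(0)$ uniform on $[0,2a)$. Let $t_0$ be its first visit to $a\mathbb Z$, and let $t_{j+1}$ be the first time after $t_j$ at which $|\Xi-\Xi(t_j)|=a$. Let $s(t)=\pm1$ be drawn by an independent fair coin at time zero and redrawn at each $t_j$. Then

$$S(t)=\int_0^ts(u)\,d\Xi(u)$$

is a Brownian motion independent of $(\Xi(0),s(0))$.

Give a variable $x_0$ the mass $2a$ at each point of $\varphi+s(0)\Xi(0)+2a\mathbb Z$. Under the resulting $\sigma$-finite *reference measure*, $V=x_0+S$ is a Brownian motion with Lebesgue initial measure. Signs change only when $\Xi\equiv-\Xi$ modulo $2a$, so

$$V(t)\equiv\varphi+s(t)\Xi(t)\pmod{2a},\qquad m_{a,\varphi}(V(t))=m_{a,0}(\Xi(t)). \tag{13}$$

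Thus the output is the same function of $\Xi$ for every phase.

**Lemma 7:** Let $T$ be a positive integer, $a\le1$, and $a\Lambda\le1$. Let $P_\varphi$ be the law of $m_{a,\varphi}(w+Z)$ on $[0,T]$. With constants depending only on $\theta$,

$$\frac1{2a}\int_0^{2a}\|P_\varphi-P_{\varphi+a}\|_{TV}\,d\varphi\le CT\exp(2\Lambda^2-c/a^2).$$

*Proof:* We write the likelihood of $\Xi$ as a sum of a function over a lattice shifted by $\varphi$. We then show that this function has almost no high frequencies, so that the shift hardly matters.

*Step 1: the likelihood.* Put $g(z)=e^{-\theta z^2/2}$ and

$$L_{u,v}(V)=\exp\Big\{\frac{\theta(v-u)}2-\frac{\theta^2}2\int_u^v(V-w)^2dt+\int_u^vw'\,dV-\frac12\int_u^vw'^2dt\Big\}.$$

By the Girsanov and Itô formulas, the density of $w+Z$ with respect to Brownian motion with Lebesgue initial measure is

$$\sqrt{\theta/\pi}\;g(V(0)-w(0))\,L_{0,T}(V)\,g(V(T)-w(T)).$$

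Weight the reference measure by this density. On functions on $\mathbb R\times\{\pm1\}$, define positive operators

$$(H_n\psi)(x,s')=\sum_{s=\pm1}E\Big\{L_{n-1,n}(V)\,\psi(V(n-1),s)\,I_{\{s(n)=s'\}}\ \Big|\ \Xi,\ s(n-1)=s\Big\},$$

where $V(\cdot)=x-S(n)+S(\cdot)$. The expectation is a finite average over signs. The operator $H_n$ depends on $\Xi$ up to time $n$, and does not depend on $\varphi$.

Put $\psi_0(x,s)=\frac12\sqrt{\theta/\pi}\,g(x-w(0))$ and $\psi_n=H_n\psi_{n-1}$. By (13), the weighted law of $\Xi$ has, with respect to its original law, the density

$$p_\varphi=2a\sum_{s=\pm1}\ \sum_{x\in\varphi+s\Xi(T)+2a\mathbb Z}g(x-w(T))\,\psi_T(x,s). \tag{14}$$

It suffices to bound the average of $E|p_\varphi-p_{\varphi+a}|$. From now on, expectations refer to the original law of $\Xi$, and norms to Lebesgue measure times counting measure.

*Step 2: propagation of errors.* For a Brownian motion started at time $j$ from $w(j)+z$, the Cameron–Martin formula gives

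$$EL_{j,j+u}=e^{\theta u/2}(\cosh\theta u)^{-1/2}\exp\big(-\tfrac12\theta z^2\tanh\theta u\big).$$

For $u\ge1$ this is at most $\sqrt2e^{-cz^2}$. If $\psi$ depends only on $\Xi$ up to time $j$, the Cauchy–Schwarz inequality in $z$ yields

$$E\|H_n\cdots H_{j+1}\psi\|_1\le CE\|\psi\|_2,\qquad n>j, \tag{15}$$

with $C$ independent of $n-j$.

*Step 3: creation of high frequencies.* Write $\hat f(\xi)=\int e^{i\xi x}f(x)\,dx$, and let $\Pi$ be the projection onto the frequencies $|\xi|\le1/a$. We claim that, if $\psi$ depends only on $\Xi$ up to time $n-1$, then

$$E\|(I-\Pi)H_n\Pi\psi\|_2\le\eta\,E\|\psi\|_1,\qquad\eta=Ce^{2\Lambda^2-c/a^2}. \tag{16}$$

Condition on that past, and shift time so that the interval is $[0,1]$ and $S(0)=0$. For an auxiliary Brownian motion $\beta$ and any continuous path $z$,

$$\exp\Big(-\frac{\theta^2}2\int_0^1z^2dt\Big)=E_\beta\exp\Big(i\theta\int_0^1z\,d\beta\Big).$$

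Apply this to $z=V-w$ and integrate $\int S\,d\beta$ by parts. For $f\in L^2$ we obtain

$$\widehat{H_nf}(\xi,s')=e^{\theta/2}\sum_sE_\beta\Big\{\hat f(\xi+\theta\beta(1),s)\,e^{-i\theta\int w\,d\beta}\,M\Big\},$$

where, with $\xi(t)=\xi+\theta(\beta(1)-\beta(t))$,

$$M=E\Big\{\exp\Big(\int_0^1(w'(t)+i\xi(t))\,dS-\frac12\int_0^1w'^2dt\Big)I_{\{s(1)=s'\}}\ \Big|\ \Xi,\beta,\ s(0)=s\Big\}.$$

For $f=\Pi\psi$ we have $|\hat f|\le\|\psi\|_1I_{[-1/a,1/a]}$. By Plancherel's theorem and Jensen's inequality, the conditional mean of $\|(I-\Pi)H_n\Pi\psi\|_2^2$ is at most

$$C\|\psi\|_1^2\sum_{s,s'}E_\beta\int_{\{\xi:\ |\xi(0)|\le1/a<|\xi(1)|\}}E_\Xi|M|^2\,d\xi. \tag{17}$$

The domain of integration has measure at most $\theta|\beta(1)|$.

Let $M_0$ be $M$ with $\xi(\cdot)$ replaced by zero. Then $|M|\le M_0$, and Jensen's inequality gives $E_\Xi M_0^4\le e^{6\Lambda^2}$. Hence the paths on which $\theta\beta$ oscillates by more than $1/(4a)$ contribute at most $Ce^{3\Lambda^2-c/a^2}\|\psi\|_1^2$ to (17).

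On every other path, $\xi(t)$ passes through one of the points $\pm1/a$ and stays within $1/(4a)$ of it. Put

$$\alpha_j+i\gamma_j=\int_{t_j}^{t_{j+1}}(w'(t)+i\xi(t))\,d\Xi,\qquad\kappa_j=\Big(1-\frac{\sin^2\gamma_j}{\cosh^2\alpha_j}\Big)^{1/2},$$

with the integrands continued beyond time one subject to the same bounds. Averaging over the sign of a step $[t_j,t_{j+1}]\subset(0,1)$ produces the factor $\cosh(\alpha_j+i\gamma_j)$, whose modulus is $\kappa_j\cosh\alpha_j$. Therefore $|M|\le M_0\prod\kappa_j$, the product being over these steps.

Each step has mean duration $a^2$ and increment $\pm a$. Given the past at $t_j$, Itô's isometry shows that $E\alpha_j^2\le a^2\Lambda^2\le1$, and that $\gamma_j$ differs from a variable with values $\pm1$ by an error of mean square at most $1/16$. With conditional probability at least $1/2$, we thus have $|\alpha_j|\le2$ and $1/2\le|\gamma_j|\le3/2$. So the conditional mean of $\kappa_j^4$ is at most $1-c$.

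The step durations, divided by $a^2$, are i.i.d. with mean one and a finite exponential moment. The initial incomplete step is stochastically no longer than a complete one. Hence at least $\lfloor1/(2a^2)\rfloor$ complete steps fit into $(0,1)$, except with probability $Ce^{-c/a^2}$. It follows that $E_\Xi\prod\kappa_j^4\le Ce^{-c/a^2}$. The Cauchy–Schwarz inequality now gives $E_\Xi|M|^2\le Ce^{3\Lambda^2-c/a^2}$. Inserting this into (17) and taking square roots proves (16).

*Step 4: iteration.* Define $\chi_0=\psi_0$, $\chi_n=H_n\Pi\chi_{n-1}$, $r_n=(I-\Pi)\chi_n$, and $e_n=E\|r_n\|_2$. By induction,

$$\psi_n=\chi_n+\sum_{j<n}H_n\cdots H_{j+1}r_j. \tag{18}$$

By (15), $E\|\psi_n\|_1\le C$, and so $E\|\chi_n\|_1\le C(1+\sum_{j<n}e_j)$. Since $\psi_0$ is Gaussian, $e_0\le\eta$ after adjusting constants. By (16), for some $C_1\ge1$,

$$e_{n+1}\le C_1\eta\Big(1+\sum_{j<n}e_j\Big).$$

We may assume $2C_1T\eta\le1$, since otherwise the lemma is trivial. Induction gives $e_n\le2C_1\eta$ and $E\|\chi_n\|_1\le C$ for $n\le T$. Using (18), (15), and the Cauchy–Schwarz inequality for the term $r_T$, we get

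$$E\|g(\cdot-w(T))(\psi_T-\Pi\chi_T)\|_1\le CT\eta. \tag{19}$$

*Step 5: the lattice sum.* Replace $\psi_T$ by $\Pi\chi_T$ in (14). The expected absolute change, averaged over $\varphi$, is bounded by the left side of (19). The function $f=g(\cdot-w(T))\Pi\chi_T(\cdot,s)$ is a Schwartz function. Its Fourier transform is the convolution of a function of Gaussian modulus with a function supported in $[-1/a,1/a]$ and bounded by $\|\chi_T\|_1$. Hence

$$|\hat f(\pi j/a)|\le C\|\chi_T\|_1e^{-cj^2/a^2}\quad\text{for integers } j\ne0.$$

By Poisson summation, $2a$ times the sum of $f$ over any coset of $2a\mathbb Z$ differs from $\hat f(0)$ by at most $C\|\chi_T\|_1e^{-c/a^2}$. Since $\hat f(0)$ does not depend on $\varphi$, the lemma follows. ■

**Lemma 8:** Let $V^\circ$ be a Brownian motion with a standard normal initial value. For fixed $T$ and $w$, the total variation distance between the laws of $m_{a,0}(w+Z)$ and $m_{a,0}(V^\circ)$ on $[0,T]$ tends to zero as $a\to0$.

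*Proof:* Take $\varphi=0$ and weight the reference measure by the standard normal density of $x_0$. Then $V=x_0+S$ has the law of $V^\circ$. The law of $w+Z$ has a density with respect to this law. By (13), it suffices to show that, for every integrable functional $L$,

$$E\big|E\{L(V)\mid\Xi,s(0)\}-EL(V)\big|\to0\quad\text{as } a\to0.$$

Conditional expectation is a contraction in $L^1$. We may therefore restrict ourselves to $L=\exp(iux_0+i\int_0^Tf\,dS)$, with $f$ a step function, since these functionals span a dense subspace.

Given $(\Xi,s(0))$, the variable $x_0$ is independent of the later signs and has a discrete normal law on a coset of $2a\mathbb Z$. Its characteristic function tends to $e^{-u^2/2}$, uniformly in the coset.

Let $\delta_0,\delta_1,\dots$ be the integrals of $f\,d\Xi$ over the intervals into which the times $t_j$ divide $[0,T]$. Averaging over the later signs gives the factor $e^{is(0)\delta_0}\prod_{j\ge1}\cos\delta_j$. Every partial integral within one of these intervals is $O(a)$. By Itô's formula, $\sum\delta_j^2\to\int f^2dt$ in mean square. The factor therefore tends to $\exp(-\frac12\int f^2dt)$ in probability. The product of the two limits is $EL(V)$, and bounded convergence completes the proof. ■
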